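# COUNTING SUBCLASSES BY A RANDOMIZED ALGORITHM: A SHORT ANALYSIS OF THE RANDOMIZED SUBCLASS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given for the bound of Kudo, Yanagi and Shimbo on the number of subclasses, and hence for their PAC (Probably Approximately Correct) guarantee. It rests on one observation: their algorithm returns a given subclass whenever it meets the extreme samples of that subclass first. No theorem on Sperner families is used. A variant of the argument shows that $n$ positive samples in a fixed dimension $d\ge 2$ have on the order of $n^{2d-2}$ subclasses in the worst case.

Subclass method  Randomized algorithm  Hyper-rectangles  PAC learning  Sperner families

## 1. INTRODUCTION

One way to describe a class in pattern recognition is to cover its training samples by hyper-rectangles that avoid the samples of all other classes. The maximal sets of samples that fit in one such hyper-rectangle are known as *subclasses*.[1] Kudo, Yanagi and Shimbo[2] introduced a randomized algorithm for generating them and analysed it in Valiant's PAC model.[3] They showed that $n$ positive samples in $\mathbf R^d$ have at most

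$$M=\binom{n}{\min\{2d,\lfloor n/2\rfloor\}}=\max_{0\le b\le 2d}\binom nb$$

subclasses. They deduced that, for fixed $d$, polynomially many random subclasses meet the PAC criterion.

The second step is a standard union bound.[4,5] The combinatorial work lies in the first. There the authors (1) quote the theorems of Sperner[6] and Lubell[7] on *Sperner families*, in which no member contains another, (2) derive a version for families of small sets, (3) replace every subclass by its extreme samples and (4) prove that the resulting family is again a Sperner family.

Later work treats such families more generally. Nakamura and Kudo[8] studied their enumeration in terms of VC dimension and characteristic dimension. Ge, Wang, Xu and Zhang[9] proved that a Sperner family of VC dimension at most $k$ on $n$ points has at most $\binom nk$ members when $n$ is large in terms of $k$. With $k=2d$ this recovers the bound $M$, but only for large $n$ and by a much longer argument. We know of no earlier proof of the full bound that is simpler than the original one.

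This paper replaces steps (1)–(4), including the proofs of the quoted theorems, by a one-paragraph argument: the algorithm outputs each subclass with probability at least $1/M$, so there are at most $M$ subclasses. The extreme samples come from reference (2). Looking at the beginning of a permutation is Lubell's idea,[7] and counting solutions through their output probabilities is how Karger[10] counted minimum cuts. Our contribution is to apply these ideas to the subclass algorithm itself. The events being counted are then disjoint automatically, since a run has only one output.

Sections 4.1 and 4.2 prove Theorem 2, Theorem 3 and Corollary 2 of reference (2) at full strength. Section 4.3, which those proofs do not use, addresses the question left open there of a stricter bound on the number of subclasses.

## 2. SUBCLASS PROBLEMS

Let $S^+$ and $S^-$ be finite subsets of $\mathbf R^d$, whose elements are the *positive* and *negative samples*, and let $n=|S^+|\ge1$. Write $\mathrm{Rect}(X)$ for the smallest closed axis-parallel hyper-rectangle containing $X$, with $\mathrm{Rect}(\emptyset)=\emptyset$.

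*Definition*

A set $X\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(X)\cap S^-=\emptyset$. A *subclass* is an exclusive set that is maximal under inclusion. The family of all subclasses is denoted by $\Omega$.

Every subset of an exclusive set is exclusive. We assume nothing about general position or the number of negative samples.

## 3. THE RANDOMIZED ALGORITHM

The algorithm of reference (2) is built on the following step.

*Basic procedure*

Start with $Z=\emptyset$ and scan $S^+$ in a uniformly random order. Accept the current sample $\mathbf x$ into $Z$ if $Z\cup\{\mathbf x\}$ is exclusive, and reject it otherwise. Output the final $Z$.

The output is always a subclass, because $Z$ stays exclusive and a rejected sample remains unacceptable as $Z$ grows. Let $P(X)$ be the probability that the output is $X$. The algorithm makes $s$ independent runs and returns the set $\Theta\subseteq\Omega$ of their outputs. Its early termination rule does not change the result, as we show in Section 4.2.

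We say that an order *begins with* a set $B$ if its first $|B|$ samples are the elements of $B$. These first samples form a uniformly random subset of size $|B|$, so this happens with probability $1/\binom n{|B|}$.

## 4. PERFORMANCE OF THE ALGORITHM

### 4.1. *Number of subclasses*

The second assertion below is Theorem 2 of reference (2).

**Theorem 1.** *Every subclass $X$ satisfies $P(X)\ge 1/M$. Consequently,*

$$|\Omega|\le M=\binom{n}{\min\{2d,\lfloor n/2\rfloor\}}.$$

*Proof.* Form $B\subseteq X$ by taking a lowest and a highest sample of $X$ on each axis (take $B=\emptyset$ if $X=\emptyset$). Then $|B|\le 2d$ and $\mathrm{Rect}(B)=\mathrm{Rect}(X)$. If the order begins with $B$, the procedure accepts exactly the samples of $X$, by induction along the scan:

- A sample $\mathbf x\in X$ is accepted, since $Z\cup\{\mathbf x\}\subseteq X$.
- A sample $\mathbf x\notin X$ arrives when $B\subseteq Z\subseteq X$. It is rejected, since $\mathrm{Rect}(Z\cup\{\mathbf x\})=\mathrm{Rect}(X\cup\{\mathbf x\})$ contains a negative sample by the maximality of $X$.

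Hence $P(X)\ge1/\binom n{|B|}\ge 1/M$, and so $1=\sum_{X\in\Omega}P(X)\ge|\Omega|/M$. □

*Remark.* Any proof of this bound must also prove Sperner's theorem. To see this, let $d=n$, let $S^+$ consist of the unit vectors $\mathbf e_1,\dots,\mathbf e_n$, and let $\Phi$ be any nonempty Sperner family on $S^+$. Let $S^-$ consist of the centroids of those $Y\subseteq S^+$ that lie in no member of $\Phi$. If $Y\subseteq X$, the centroid of $Y$ belongs to $\mathrm{Rect}(X)$ by convexity. If some $\mathbf e_i\in Y\setminus X$, its $i$th coordinate shows that it does not. The exclusive sets are therefore the subsets of members of $\Phi$. Thus $\Omega=\Phi$, and the bound reads $|\Phi|\le\binom n{\lfloor n/2\rfloor}$.

### 4.2. *The PAC criterion*

Fix $0<\varepsilon,\delta<1$. The next two statements are Theorem 3 and Corollary 2 of reference (2). They hold for every distribution $Q$ on $\Omega$, and in particular for $Q=P$. We include the usual union bound[2,4,5] for completeness and claim no novelty for it.

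**Theorem 2.** *Let $\Theta$ be the set of subclasses seen in $s$ independent draws from $Q$. Then $\Pr\{Q(\Omega\,\Delta\,\Theta)\ge\varepsilon\}\le\delta$ whenever*

$$s\ge\frac1\varepsilon\left(|\Omega|\ln2+\ln\frac1\delta\right).$$

*Proof.* The symmetric difference $\Omega\,\Delta\,\Theta=\Omega\setminus\Theta$ receives no draw. At most $2^{|\Omega|}$ subsets of $\Omega$ have mass at least $\varepsilon$, and each receives no draw with probability at most $(1-\varepsilon)^s$. The failure probability is therefore at most $2^{|\Omega|}e^{-\varepsilon s}\le\delta$. □

**Corollary 1.** *The same conclusion holds for every instance and every $Q$ whenever*

$$s\ge\frac1\varepsilon\left(n^{2d}\ln2+\ln\frac1\delta\right).$$

*Thus subclass families are polynomial-sample PAC learnable for each fixed $d$.*

*Proof.* By Theorem 1, $|\Omega|\le M\le n^{2d}$. □

The original hypothesis $\lfloor n/2\rfloor>2d$ is not needed. For this corollary alone, even Theorem 1 can be skipped. A subclass $X$ equals $S^+\cap\mathrm{Rect}(X)$ by maximality, and each of the $2d$ interval endpoints of $\mathrm{Rect}(X)$ has at most $n$ possible values. Hence $|\Omega|\le n^{2d}$, the case $\Omega=\{\emptyset\}$ being trivial.

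Reference (2) discusses $P(X)$ through an approximation. The lower bound in Theorem 1 gives a guarantee of exact recovery.

**Corollary 2.** *If $s\ge M\ln(M/\delta)$, the randomized algorithm returns all of $\Omega$ with probability at least $1-\delta$.*

*Proof.* Some subclass is missed with probability at most $|\Omega|(1-1/M)^s\le Me^{-s/M}\le\delta$. □

The algorithm in reference (2) also stops as soon as $\sum_{X\in\Theta}1/\binom n{|X|}\ge1$. Taking $B=X$ in the proof of Theorem 1 gives $P(X)\ge1/\binom n{|X|}$, so $P(\Theta)=1$ at that moment. Every subclass has positive probability, so $\Theta=\Omega$ and further runs would add nothing.

### 4.3. *Worst-case order of the number of subclasses*

With slightly more work, the extreme samples on one axis can be dropped.

**Theorem 3.** *If $d\ge2$, then*

$$|\Omega|\le\binom n{\min\{2d-2,\lfloor n/2\rfloor\}}.$$

*In particular, $n^{2d}$ may be replaced by $n^{2d-2}$ in Corollary 1.*

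*Proof.* Put $k=2d-2$. For a subclass $X$ with $|X|<k$, let $B_X=X$. For any other subclass, let $B_X$ be a $k$-element subset of $X$ containing a lowest and a highest sample of $X$ on each of the axes $2,\dots,d$. A random order begins with $B_X$ with probability at least $1/\max_{0\le b\le k}\binom nb$. It therefore suffices to show that these events are disjoint.

Suppose that an order begins with both $B_X$ and $B_Y$, say with $B_X\subseteq B_Y$. If $|B_X|<k$, then $X=B_X\subseteq Y$, so $X=Y$ by maximality. Otherwise $B_X=B_Y\ne\emptyset$. In that case

$$\mathrm{Rect}(X)=I\times R,\qquad \mathrm{Rect}(Y)=J\times R$$

for a common hyper-rectangle $R\subseteq\mathbf R^{d-1}$ and two intersecting intervals $I$ and $J$. Their union is a hyper-rectangle without negative samples. Thus $X\cup Y$ is exclusive, and again $X=Y$. □

The exponent cannot be lowered. The following construction extends the two-staircase example familiar from the maximum empty rectangle problem.[11]

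**Proposition 1.** *Let $d\ge2$ and $t=\lfloor (n-1)/(2d)\rfloor\ge1$. Some instance with $n$ positive samples has*

$$|\Omega|\ge\binom{t+d-1}{d-1}^2.$$

*Proof.* Let $S^+$ consist of $\mathbf 0$, the points $\pm j\mathbf e_i$ for $1\le j\le t$ and $1\le i\le d$, and enough of the points $(t+2)\mathbf e_1,(t+3)\mathbf e_1,\dots$ to make $n$ in total. Let $S^-$ consist of the points $\pm\mathbf y$, where $\mathbf y$ ranges over the nonnegative integer vectors with coordinate sum $t+1$.

A subset of $S^+$ containing $\mathbf 0$ spans a hyper-rectangle $\prod_i[-a_i,b_i]$ with nonnegative integers $a_i,b_i$. It is exclusive exactly when $\sum_i a_i\le t$ and $\sum_i b_i\le t$.

Now choose any nonnegative integer vectors $\mathbf a,\mathbf b$ with both sums equal to $t$. The positive samples in $\prod_i[-a_i,b_i]$ include $\mathbf 0$ and span this hyper-rectangle. Adding any other positive sample increases one of the sums, so these samples form a subclass. Different pairs $(\mathbf a,\mathbf b)$ give different subclasses, and each vector can be chosen in $\binom{t+d-1}{d-1}$ ways. □

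In the plane, the authors of reference (2) had found no instance with more than $2n$ subclasses. Proposition 1 gives at least $64$ subclasses for $n=29$, and quadratically many in general.

## 5. CONCLUSIONS

The bound on the number of subclasses follows directly from the probability that the basic procedure meets the extreme samples of a subclass first. This removes the theory of Sperner families from the analysis and also gives a guarantee of exact recovery. For fixed $d\ge2$, the largest possible number of subclasses has order $n^{2d-2}$. We have not determined the best constant factor.
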